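# How Large Does the Buffer Get? Sharp Memory Bounds for Online Stratified Sampling in Pairwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online pairwise learning compares each new example with earlier ones, so its time and memory depend on the number of examples it keeps. Online stratified sampling keeps one example per cluster. It opens a cluster when an example is farther than $\epsilon$ from every centroid, and otherwise moves the nearest centroid a fraction $\eta$ of the way to the example. On a bounded domain, its buffer has been claimed to obey a volume bound that is independent of the stream length $T$. We show that no such bound holds, and we determine the growth rate. In every dimension $d$, the worst-case buffer size is $(1+o(1))\,d\log\frac{2}{2-\eta}\cdot T/\log T$. On i.i.d. data with a density bounded below, the buffer grows without bound almost surely. For uniform data on an interval, its size is almost surely of order $\log T$. We also treat decreasing step sizes. The buffer is bounded over all streams exactly when the steps are summable, and running means give worst-case size $\Theta(T^{1/3})$ on an interval.

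## 1 Introduction

In AUC maximization, bipartite ranking and metric learning, the loss depends on two examples at once. An online learner that pairs every new example with the whole past stores $T$ examples and evaluates about $T^2/2$ gradients. Buffer methods reduce both costs by keeping a small sample of the past (Zhao et al., 2011; Kar et al., 2013; Yang et al., 2021).

AlQuabeh, Mukhoty and Gu (2023) introduced *online stratified sampling* (OSS) to reduce the variance of buffer gradients. OSS clusters the stream with a distance threshold $\epsilon$ and stores one example from each cluster. The data therefore determine the buffer size. In their Section 4.1, the authors bound it by counting disjoint balls. This gives order $(R/\epsilon)^d$ on a domain of size $R$, for every $T$.

That count needs the centroids to stay separated. A centroid is far from the others when it is created, but it then moves. Centroids can crowd together and vacate a region, where further clusters can open. We ask how many clusters OSS actually creates. Table 1 summarizes the answer.

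**Table 1.** Buffer size after $T$ examples. Here $\eta_n$ is the step size of a centroid's $n$-th update. The bounds for i.i.d. streams hold almost surely.

| Source | Step size | Stream | Dimension | Buffer size |
|---|---|---|---|---|
| Packing argument | $0$ | any | any | $O(1)$ |
| AlQuabeh et al. (claimed) | $\eta$ | any | any | $O(1)$ |
| Theorem 3 | $\eta$ | worst case | any | $\sim d\log\frac2{2-\eta}\cdot T/\log T$ |
| Theorem 3 | $1/(n+1)$ | worst case | $1$ | $\Theta(T^{1/3})$ |
| Theorem 3 | $1/(n+1)$ | worst case | any | $\Omega(T^{d/(d+2)})$, $O(T^{d/(d+1)})$ |
| Theorem 8 | $\eta$ | i.i.d. uniform | $1$ | $\Theta(\log T)$ |
| Theorem 8 | $\eta$ | i.i.d., density bounded below | any | $\Omega(\log T/(\log\log T)^2)$ |

Our contributions are the following.

- We find the worst-case buffer size of OSS in every dimension, including its leading constant. In the worst case, OSS saves only a logarithmic factor over using all pairs.
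- We characterize the step sizes that give a bounded buffer, and we find exact asymptotics for steps $\eta n^{-\nu}$ with $0<\nu<1$.
- We show that independence of the examples does not restore a bounded buffer, and we find the exact order of growth for uniform data on an interval.

Section 2 sets up the problem, and Section 3 constructs the extremal streams. Section 4 states the results, Section 5 discusses related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Problem Setting

Examples $z_t=(x_t,y_t)$ arrive one at a time, with $x_t\in\mathcal X\subset\mathbb R^d$. Fix a threshold $\epsilon>0$ and step sizes $\eta_1,\eta_2,\ldots\in[0,1]$. OSS starts with no centroids and processes $x_t$ in one of two ways.

- **Opening.** If no centroid is within distance $\epsilon$ of $x_t$, a new cluster opens with centroid $x_t$.
- **Move.** Otherwise a nearest centroid $c$ is replaced by $c^+=c+\eta_n(x_t-c)$, where this is that centroid's $n$-th update. Ties are broken arbitrarily.

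A constant step $\eta_n=\eta$ gives the rule of AlQuabeh et al. Their pseudocode thresholds the squared distance, which only renames $\epsilon$. The choice $\eta_n=1/(n+1)$ makes each centroid the mean of its cluster.

Let $\kappa_t$ be the number of clusters after $t$ examples. The learner stores $\kappa_t$ examples and evaluates $\kappa_t$ pair gradients in the next round. Labels and losses do not affect $\kappa_t$, so from now on "example" means $x_t$. The worst-case buffer size is

$$K(T)=\max_{x_1,\dots,x_T\in\mathcal X}\kappa_T .$$

### 2.1 Assumptions

**Assumption 1 (Domain).** The set $\mathcal X$ is compact and convex, has nonempty interior, and has diameter $R>\epsilon$.

This assumption holds throughout. If $R\le\epsilon$, there is only ever one cluster. The next assumption is used only in Theorem 8.

**Assumption 2 (Independent stream).** The step size is a constant $\eta\in(0,1]$. The examples are i.i.d., with a density bounded below by a positive constant on $\mathcal X$.

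Logarithms are natural. The letters $C$ and $\alpha$ denote positive constants that may change from line to line. They, and all asymptotic notation, may depend on $\mathcal X$, $\epsilon$, the step sizes and the density. We use the standard volume bound: a ball of radius $R$ contains at most $(1+2R/r)^d$ points that are pairwise more than $r$ apart.

### 2.2 Preliminaries

**Speed of approach.** Define

$$\theta_n=-\log(1-\eta_n/2),\qquad \Lambda(n)=\theta_1+\dots+\theta_n .$$

Note that $\eta_n/2\le\theta_n\le\eta_n\log2$. Because only a nearest centroid moves, it cannot approach another one quickly.

**Lemma 1.** *Suppose the $n$-th update of a centroid takes it from $c$ to $c^+$. Then every other centroid $c'$ satisfies*

$$\|c^+-c'\|\ge\max\{e^{-\theta_n}\|c-c'\|,\ \|c^+-c\|\}.$$

**Isolation.** Fix a stream of length $T$, and let $n_i$ be the number of updates of centroid $i$. Define the *work* of the stream as $\mathcal A=\sum_i\Lambda(n_i)$. The *isolation* $g_i(t)$ is the minimum of $\epsilon$ and the distance from centroid $i$ to the other centroids at time $t$. Let $U_i$ be the sum of all increases of $\log g_i$.

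**Lemma 2.** *We have $\sum_iU_i\le(3^d+1)\mathcal A$. If the positions of centroid $i$ at times $t<t'$ are at least $\ell>0$ apart, then $g_i\ge\ell/n_i$ at some time in $(t,t']$.*

A crowded centroid can therefore travel far only by taking many steps or by becoming isolated again, and the work limits how often the latter happens.

## 3 Proposed Construction

The extremal stream opens all its clusters at one point. After each opening, it leads the new centroid away and parks it beside the earlier ones.

### 3.1 Parking Places

By Assumption 1, there are a point $p\in\mathcal X$ and a closed ball $Q\subset\mathcal X$ at distance more than $\epsilon$ from $p$. Let the radius of $Q$ be $2\varrho$, with $\varrho\le\epsilon$. Given $k$, put $r=\varrho k^{-1/d}$. By comparing volumes, the concentric ball of radius $\varrho$ contains $k$ points that are pairwise at least $r$ apart.

We call these points *targets* and fill them in order of nonincreasing distance from $p$. This order keeps the route to the current target clear.

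### 3.2 The Algorithm

> **Algorithm 1: Parking stream.** For each target $y$ in order, put $u=(p-y)/\|p-y\|$ and do the following.
>
> 1. Present $p$. Write the current position of the new centroid as $y+su$.
> 2. While $s>r/4$, present $y+(s-\min\{\epsilon,s/2\})u$.
> 3. While $s>0$, present $y-(r/4)u$. If this would carry the centroid past $y$, slide the example toward the centroid until the update lands on $y$.

When $r/4<s\le2\epsilon$, each update multiplies $s$ by $e^{-\theta_n}$, the factor in Lemma 1. Parking one centroid thus takes work at most $\frac1d\log k+O(1)$. For constant steps, we show next that no stream does asymptotically better.

## 4 Buffer Size Analysis

We state the main theorem first. It follows from the lower bound in Theorem 5 and the upper bounds in Theorem 6.

**Theorem 3.** *Let $\eta\in(0,1]$. As $T\to\infty$, the following hold.*

*(a) If $\eta_n=\eta$, then*

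$$K(T)=\Big(d\log\frac{2}{2-\eta}+O\big((\log T)^{-1/3}\big)\Big)\frac{T}{\log T}.$$

*(b) If $\eta_n=\eta n^{-\nu}$ with $0<\nu<1$, then*

$$K(T)=(1+o(1))\,T\Big(\frac{d\eta}{2(1-\nu)\log T}\Big)^{1/(1-\nu)}.$$

*(c) If $\eta_n=1/(n+1)$, then $\alpha T^{d/(d+2)}\le K(T)\le CT^{d/(d+1)}$. For $d=1$, we have $K(T)=\Theta(T^{1/3})$.*

*(d) For arbitrary step sizes, $K(T)$ is bounded if and only if $\sum_n\eta_n<\infty$.*

**Remark 4.** The leading constant in (a) depends on neither $\epsilon$ nor the size of the domain. The worst-case number of gradient evaluations lies between $\lfloor T/2\rfloor K(\lfloor T/2\rfloor)$ and $TK(T)$, so it is $\Theta(T^2/\log T)$. Part (d) gives a remedy: use summable steps, for example by freezing each centroid after a fixed number of updates. The experiments of AlQuabeh et al. cap the number of clusters, so their memory use is not affected by these results.

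### 4.1 Arbitrary Streams

**Theorem 5.** *For every $n$ and every $k\le\alpha e^{d\Lambda(n)}$, Algorithm 1 opens $k$ clusters using at most $k(n+1)$ examples.*

**Theorem 6.** *Suppose a stream of length $T$ opens $k\ge k_0$ clusters, where $k_0$ is a constant. Put $L=\frac1d\log k$.*

*(a) We have $L\le2\Lambda(\lfloor2T/k\rfloor)+C$.*

*(b) If $d=1$, then $\mathcal A\ge k(L-C)$.*

*(c) In any dimension, if $T\le k\exp(L^{1/4})$, then $\mathcal A\ge k(L-CL^{2/3})$.*

**Remark 7.** Part (a) loses a factor of two because two centroids that move toward each other share the work. Part (c) shows that a large group cannot share work in this way. At most scales, a typical centroid approaches a place that is already occupied. The alternative is for many centroids to travel together as a crowd, which Lemma 2 makes expensive.

### 4.2 Independent Streams

**Theorem 8.** *Under Assumption 2, there are deterministic constants $\alpha,C>0$ such that the following hold almost surely for all sufficiently large $T$.*

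*(a) In every dimension, $\kappa_T\ge\alpha\log T/(\log\log T)^2$.*

*(b) If the examples are uniform on $\mathcal X=[0,1]$, then $\alpha\log T\le\kappa_T\le C\log T$.*

**Remark 9.** For (a), we wait until the data imitate a parking stream, which takes at most $\exp(O(m\log^2m))$ steps when there are $m$ centroids. On an interval, a slow collective displacement is more likely than this bound suggests, and $\exp(O(m))$ steps suffice. The upper bound in (b) shows that, after a short transient, a gap of length $\epsilon$ is exponentially unlikely in $m$.

## 5 Related Work

Buffers for online pairwise learning are usually given a fixed size (Zhao et al., 2011; Kar et al., 2013; Yang et al., 2021). Our question arises because AlQuabeh et al. (2023) let a clustering rule choose the size. The rule itself is a variant of the sequential procedures of MacQueen (1967). With zero steps it is a form of the leader algorithm (Hartigan, 1975), for which the packing bound is valid. Other online methods control the number of centers by merging clusters or raising the cost of an opening (Charikar et al., 1997; Liberty et al., 2016). OSS does neither.

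The qualitative observation that changing prototypes can cause clusters to proliferate is old. It appears in work on adaptive resonance networks (Moore, 1989; Carpenter et al., 1991), and we do not claim it. We know of no earlier growth rates for the rule studied here, on either arbitrary or random streams.

Without openings, the rule is online $k$-means. Burton and Faris (1996) and Bouton and Pagès (1997) study its long-run behavior with constant steps. Dasgupta et al. (2022) prove convergence for a class of decreasing steps. These works fix the number of centroids, whereas Theorem 8 needs estimates whose dependence on that number is explicit. Our proof uses a standard monotone coupling and the martingale inequality of Freedman (1975). It also uses a discrete version of the scaling argument of Bénilan and Crandall (1981) for homogeneous evolution equations.

## 6 Conclusion

With a constant centroid step, online stratified sampling needs a buffer of order $T/\log T$ in the worst case, and of order $\log T$ for uniform data on an interval. A bounded buffer over all streams requires summable steps. Two cases remain open in dimension $d\ge2$: the exact worst-case exponent for running means, and a matching upper bound for independent streams.

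## References

- H. AlQuabeh, B. Mukhoty and B. Gu. Variance reduced online gradient descent for kernelized pairwise learning with limited memory. *ACML*, 2023. arXiv:2310.06483.
- P. Bénilan and M. G. Crandall. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, 1981.
- C. Bouton and G. Pagès. About the multidimensional competitive learning vector quantization algorithm with constant gain. *Ann. Appl. Probab.* 7, 1997.
- R. M. Burton and W. G. Faris. A self-organizing cluster process. *Ann. Appl. Probab.* 6, 1996.
- G. A. Carpenter, S. Grossberg and D. B. Rosen. Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system. *Neural Networks* 4, 1991.
- M. Charikar, C. Chekuri, T. Feder and R. Motwani. Incremental clustering and dynamic information retrieval. *STOC*, 1997.
- S. Dasgupta, G. Mahajan and G. So. Convergence of online $k$-means. arXiv:2202.10640, 2022.
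- D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
- J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.
- P. Kar, B. K. Sriperumbudur, P. Jain and H. C. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*, 2013.
- E. Liberty, R. Sriharsha and M. Sviridenko. An algorithm for online $k$-means clustering. *ALENEX*, 2016.
- J. MacQueen. Some methods for classification and analysis of multivariate observations. *Fifth Berkeley Symposium*, 1967.
- B. Moore. ART 1 and pattern clustering. *Proceedings of the 1988 Connectionist Models Summer School*, 1989.
- Z. Yang, Y. Lei, P. Wang, T. Yang and Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. *NeurIPS*, 2021.
- P. Zhao, S. C. H. Hoi, R. Jin and T. Yang. Online AUC maximization. *ICML*, 2011.

## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2

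**Lemma 1.** The example $x$ satisfies $\|x-c\|\le\|x-c'\|$. Equivalently, $\langle x-c,c'-c\rangle\le\|c'-c\|^2/2$. Hence

$$\langle c'-c^+,c'-c\rangle\ge(1-\eta_n/2)\|c'-c\|^2,$$

and Cauchy–Schwarz gives the first bound. In particular, centroids remain distinct. For the second bound,

$$\|c^+-c'\|\ge\|x-c'\|-\|x-c^+\|\ge\|x-c\|-(1-\eta_n)\|x-c\|=\|c^+-c\|.\qquad\blacksquare$$

**Lemma 2.** Each $g_i$ starts at its maximum value $\epsilon$, so $U_i$ is at most the total decrease of $\log g_i$. An opening changes no existing $g_i$.

By Lemma 1, the $n$-th update of centroid $j$ lowers each $\log g_i$ by at most $\theta_n$. If it lowers $g_i$ for some $i\ne j$, then $c_j^+$ is the nearest neighbor of $c_i$. Two such centroids subtend an angle greater than $60^\circ$ at $c_j^+$. The volume bound, applied to their unit directions, shows that there are at most $3^d$ of them. Summing over all updates proves the first claim.

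For the second claim, some step in $(t,t']$ has length at least $\ell/n_i$. That length is at most $\epsilon$, so Lemma 1 gives $g_i\ge\ell/n_i$ just after the step. ∎

### A.2 Proof of Theorem 5

Suppose the earlier centroids sit at their targets. They lie in $Q$, so presenting $p$ opens a cluster. We first check that only the new centroid moves afterwards.

In step 2, consider the closed ball centered at the example that has the new centroid on its boundary. It lies in the closed ball of radius $\|p-y\|$ about $p$, and it meets the boundary of that ball at most at $y$. It therefore contains no earlier target. In step 3, the example is within $r/2$ of the new centroid and at least $3r/4$ from all earlier targets. In both steps the example lies in $\mathcal X$ and is within $\epsilon$ of the new centroid.

We now add up $\theta_j$ over the trip.

- While $s>2\epsilon$, update $j$ lowers $s$ by $\eta_j\epsilon\ge\theta_j\epsilon$. These updates contribute at most $R/\epsilon$.
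- While $r/4<s\le2\epsilon$, it multiplies $s$ by $e^{-\theta_j}$. These updates contribute at most $\log(8\epsilon/r)+\log2$.
- In step 3, every update but the last multiplies $s+r/4\in(r/4,r/2]$ by $1-\eta_j\le e^{-\theta_j}$. This step contributes at most $2\log2$.

The sum thus never exceeds $\frac1d\log k+C$. For small enough $\alpha$, this is less than $\Lambda(n)$, so the trip ends within $n$ updates. ∎

### A.3 Proof of Theorem 6

**(a)** At least $k/2$ centroids receive at most $n=\lfloor2T/k\rfloor$ updates. Any two of them are more than $\epsilon$ apart when the later one opens. By Lemma 1, they end more than $\epsilon e^{-2\Lambda(n)}$ apart. The volume bound gives $k/2\le(1+2Re^{2\Lambda(n)}/\epsilon)^d$.

**(b)** On a line, moves preserve the order of the centroids. Let $\Phi$ be the sum of $\max\{0,\log(\epsilon/g)\}$ over the gap lengths $g$ between adjacent centroids. Openings leave $\Phi$ unchanged. An update shortens at most one gap, so $\Phi\le\mathcal A$ by Lemma 1. The final $k-1$ gaps have total length at most $R$. By Jensen's inequality,

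$$\Phi\ge(k-1)\log\frac{\epsilon(k-1)}R\ge k(L-C).$$

**(c)** We may assume $\mathcal A\le kL$. Put

$$w=L^{1/3},\quad H=L^{2/3},\quad \bar n=\frac{LT}{k},\quad r_b=\epsilon e^{-bw},\quad B=\Big\lfloor\frac{L-3H}{w}\Big\rfloor-2 .$$

For large $k_0$, the hypothesis on $T$ gives $8\bar ne^{-w}\le1$ and $3w+\log\bar n\le H$. Call centroid $i$ *light* if $n_i\le\bar n$. At least $k(1-1/L)$ centroids are light.

Cover $\mathcal X$ by $M\le Cke^{-3dH}$ closed balls of radius $r_{B+2}$. Assign each light centroid to the center $o$ of a ball that contains its final position.

Fix a center $o$ to which some centroid is assigned. For $1\le b\le B$, let $t_b\in\{0,\dots,T\}$ be the last time at which no centroid, light or not, is within $r_{b+2}$ of $o$. Then $t_1\le\dots\le t_B<T$.

*Shell* $b$ is the set of points whose distance from $o$ lies in $(r_{b+1},r_b]$. A light centroid assigned to $o$ *skips* $b$ in either of two cases:

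- it is the centroid opened or updated at time $t_b+1$;
- it exists at time $t_b$ and is then within $r_b$ of $o$.

Let $s_i$ be the number of shells that centroid $i$ skips.

*Step 1: a shell that is not skipped costs work.* Suppose $i$ does not skip $b$. Then it is farther than $r_b$ from $o$ at some time after $t_b$. If it exists at time $t_b$, this holds at time $t_b+1$. Otherwise it opens while another centroid is within $r_{b+2}$ of $o$, and hence at distance more than $\epsilon-r_{b+2}\ge r_b$.

Follow $i$ from the last such time until it first comes within $r_{b+1}$ of $o$. Each move starts at a distance $D>r_{b+1}$ from $o$, while another centroid is within $r_{b+2}$ of $o$. By Lemma 1, the new distance satisfies

$$D^+\ge e^{-\theta_n}(D-r_{b+2})-r_{b+2}\ge(e^{-\theta_n}-2e^{-w})D .$$

Since $e^{-\theta_n}\ge1/2$, we get $\log(D/D^+)\le\theta_n+8e^{-w}\le2$.

These moves lower $\log D$ by at least $w$ in total, and all but the first start in shell $b$. So the moves that start in shell $b$ satisfy $\sum(\theta_n+8e^{-w})\ge w-2$. The shells are disjoint and $8n_ie^{-w}\le1$. Therefore

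$$\Lambda(n_i)+1\ge(w-2)(B-s_i).\tag{1}$$

*Step 2: skips are rare.* Call a skip *crowded* if, at time $t_b$, centroid $i$ is within $r_b$ of $o$ and $g_i(t_b)\le r_be^{-2H}$. For given $o$ and $b$, the volume bound allows at most $1+(1+2e^{2H})^d$ skips that are not crowded. Their total number is at most

$$CBMe^{2dH}\le CLke^{-dH}\le k .$$

Suppose $i$ has crowded skips at $b$ and at $b'\ge b+3$. Its distance from $o$ exceeds $r_{b+2}$ at time $t_b$ and is at most $r_{b+3}$ at time $t_{b'}$. It is thus displaced by at least $r_{b+3}$. By Lemma 2, $\log g_i$ rises during $[t_b,t_{b'}]$ by at least

$$\log\frac{r_{b+3}/\bar n}{r_be^{-2H}}=2H-3w-\log\bar n\ge H .$$

Taking every third crowded skip gives time intervals that do not overlap. Hence $i$ has at most $3+3U_i/H$ crowded skips. By Lemma 2 again,

$$\sum_{i\text{ light}}s_i\le4k+C\mathcal A/H\le CkL^{1/3}.$$

Summing (1) over the light centroids now gives

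$$\mathcal A+k\ge(w-2)\big(k(1-1/L)B-CkL^{1/3}\big)\ge k(L-CL^{2/3}).\qquad\blacksquare$$

### A.4 Proof of Theorem 3

In (a)–(c) the steps are nonincreasing. Hence $\Lambda$ is concave, and $\mathcal A\le k\Lambda(\lceil T/k\rceil)$.

For (a) and (b), let $n_*$ be the least $n$ with $\alpha e^{d\Lambda(n)}\ge T$, where $\alpha$ comes from Theorem 5. That theorem gives $K(T)\ge\lfloor T/(n_*+1)\rfloor$.

Since $n_*$ is polylogarithmic in $T$, an extremal stream has $\log k=\log T-O(\log\log T)$ and meets the hypothesis of Theorem 6(c). Thus

$$\Lambda(\lceil T/K(T)\rceil)\ge\tfrac1d\log T-O((\log T)^{2/3}),\qquad\text{while}\qquad \Lambda(n_*)=\tfrac1d\log T+O(1).$$

Substituting $\Lambda(n)=n\log\frac2{2-\eta}$ proves (a). Substituting $\Lambda(n)\sim\eta n^{1-\nu}/(2(1-\nu))$ proves (b).

For (c), we have $\Lambda(n)=\frac12\log n+O(1)$. Theorem 5 with $n=\lceil T^{2/(d+2)}\rceil$ gives the lower bound. Theorem 6(a) gives $k^{1/d}\le CT/k$. When $d=1$, Theorem 6(b) gives $k\le C\sqrt{T/k}$.

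For (d), $\Lambda$ is bounded exactly when $\sum_n\eta_n<\infty$. Apply Theorem 6(a) if it is bounded, and Theorem 5 if it is not. ∎

### A.5 Proof of Theorem 8(a)

Let $S_m$ be the time between the $m$-th opening and the next. Suppose that, from every configuration of $m$ centroids, an opening occurs within $N_m$ steps with probability at least $p_m>0$. Repeated trials show that $S_m$ is almost surely finite and that $\Pr(S_m>N_m\lceil m/p_m\rceil)\le e^{-m}$. By Borel–Cantelli, almost surely

$$S_m\le N_m\lceil m/p_m\rceil\quad\text{for all large }m.\tag{2}$$

Put $\bar m=\max\{m,m_0\}$ for a large constant $m_0$. We show that we can take $N_m=C\bar m\log\bar m$ and $p_m=\exp(-C\bar m\log^2\bar m)$. By (2), the $m$-th opening then occurs by time $\exp(Cm\log^2m)$ for all large $m$, which proves the claim.

*Setup.* By Assumption 1, there are a unit vector $u$, a number $\beta\in(0,1/2]$ and a ball $Q'$ such that $Q'+[0,(1+\beta)^2\epsilon]u\subset\mathcal X$. By comparing volumes, the concentric ball of half the radius contains a point at distance at least $\rho=\alpha/\bar m$ from all centroids. Take this point as the origin.

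Put $\sigma=\bar m^{-4}$ and $\zeta=\sigma/10$. To *aim at* a point means to require that the next example fall within $\zeta$ of it. Each aim below has conditional probability at least $\alpha\zeta^d$. It therefore suffices to force an opening with $O(\bar m\log\bar m)$ aims. We stop as soon as any opening occurs.

We park the centroids one at a time, placing the $j$-th within $3\zeta$ of $j\sigma u$. All parked centroids are then within $2\bar m^{-3}$ of the origin, and the others have not moved. Before each trip, let

$$\ell=\min_{c\text{ unparked}}\frac{\|c\|^2}{2\langle c,u\rangle_+}\in[\rho/2,\infty],$$

with $\ell=\infty$ if all centroids are parked. By this definition,

$$\|tu-c\|\ge t\quad\text{for all unparked }c\text{ and }0\le t\le\ell.\tag{3}$$

If $\ell\ge(1+\beta)\epsilon$, aiming at $(1+\beta)\epsilon u$ opens a cluster. Otherwise we park one more centroid as follows.

*Extraction.* Put $y=(1+\beta)\ell u$. The centroid that attains $\ell$ satisfies $\|y-c\|^2\le\|y\|^2-\beta\rho^2$. It is therefore closer to $y$ than every parked centroid, by a margin of at least $\alpha\bar m^{-2}>2\zeta$. So aiming at $y$ moves an unparked centroid.

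Let $D$ be the distance from $y$ to the nearest centroid before this move. By (3), $D\ge(1-\beta)\ell\ge\rho/4$. After the move, the moving centroid is within $(1-\eta)D+2\zeta<D-2\zeta$ of $y$. Further aims at $y$ therefore move the same centroid. After $O(\log\bar m)$ of them, it is within $2\zeta$ of $y$.

*Delivery.* Put $s=j\sigma\le\ell/2$. Suppose the moving centroid is within $2\zeta$ of $tu$, where $s\le t\le(1+\beta)\ell$. Aim at $\frac{t+s}2u$.

The example is within $\frac{t-s}2+3\zeta$ of the moving centroid. It is at least $\frac{t-s}2+6\zeta$ from every parked centroid. The same lower bound holds for the other unparked centroids by (3), since $\frac{t+s}2\le\ell$. So the same centroid moves. It ends within $2\zeta$ of $t^+u$, where $t^+-s=(1-\eta/2)(t-s)$. After $O(\log\bar m)$ aims we have $t-s\le\zeta$, and the centroid is parked.

After at most $m$ trips, $\ell\ge(1+\beta)\epsilon$ and a cluster opens. ∎

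### A.6 Proof of the Lower Bound in Theorem 8(b)

Order the centroids as $c_1<\dots<c_m$. Set $c_j=0$ for $j\le0$ and $c_j=1$ for $j>m$. Ties have probability zero, and we break them to the left. The *closed chain* is the process in which the nearest centroid always moves and nothing opens. It agrees with OSS until the next opening.

**Lemma 10.** *Let $1\le w\le m$ be an integer, and let $0<\zeta<a\le1$. Suppose $c_{2w}\ge a$. With probability at least $\exp(-C\zeta^{-9}w)$, the closed chain reaches $c_w\ge a-\zeta$ within $C\zeta^{-9}w^3$ steps.*

*Proof.* Put $\omega_j=\min\{1,j/w\}^3$ and $V=\sum_{j=1}^m\omega_j(a-c_j)_+^2$. Initially $V\le2w$. Expectations of increments below are conditional on the current state.

*Drift.* Consider an interior gap $[c_j,c_{j+1}]=[y-h,y+h]$, and put $z=a-y$. Examples in this gap contribute

$$2\int_0^h\!\!\int_0^{\eta x}\big[\omega_{j+1}(z-h+s)_+-\omega_j(z+h-s)_+\big]\,ds\,dx$$

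to $\mathbb E\Delta V$. With $v=h-s$ and $\delta_j=\omega_{j+1}-\omega_j$, the bracket is at most $(\delta_j-2\omega_jv)_+$. Extending the inner integral to $s\le x$ bounds the contribution by

$$2\int_0^\infty v(\delta_j-2\omega_jv)_+\,dv=\frac{\delta_j^3}{12\omega_j^2}.$$

This is zero for $j\ge w$. For $j<w$ it is at most $29w^{-3}$, because $\delta_j\le7j^2/w^3$. The left boundary gap contributes at most $\omega_1=w^{-3}$, and the right one at most zero. Thus $\mathbb E\Delta V\le30w^{-2}$.

*Fluctuation.* Suppose $c_w<a-\zeta$ and $V\le3w$. The set $J=\{j\ge w:c_j\le a-\zeta/2\}$ has at most $12w/\zeta^2$ elements. The gaps $[c_j,c_{j+1}]$ with $j\in J$ cover $[a-\zeta,a-\zeta/2]$. So the numbers $h_j=\min\{(c_{j+1}-c_j)/2,\zeta/4\}$, for $j\in J$, sum to at least $\zeta/4$.

An example $c_j+x$ with $j\in J$ and $0<x<h_j$ lowers $V$ by at least $\eta\zeta x/2$. By Hölder's inequality,

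$$\mathbb E(\Delta V)_-^2\ge\frac{\eta^2\zeta^2}{12}\sum_{j\in J}h_j^3\ge\alpha\zeta^9w^{-2}.$$

*Stopping.* Take $\lambda=C\zeta^{-9}\ge1$ with $C$ large. The inequality $e^x\ge1+x+x_+^2/2$ and the two estimates give $\mathbb Ee^{-\lambda\Delta V}\ge1+w^{-2}$ in the states just considered.

Stop when $c_w\ge a-\zeta$, when $V>3w$, or at time $\lceil6\lambda w^3\rceil$. Up to that time, $e^{-\lambda V_t}(1+w^{-2})^{-t}$ is a submartingale. Its initial value is at least $e^{-2\lambda w}$. Its final value is at most $1$ in the first case, and at most $e^{-3\lambda w}$ in the other two. The first case therefore has probability at least $e^{-2\lambda w}-e^{-3\lambda w}\ge e^{-3\lambda w}$. ∎

Let $2^{I-1}\le m<2^I$, so that $c_{2^I}=1$. Apply Lemma 10 for $i=1,\dots,I$ in turn, with

$$w=2^{I-i},\qquad \zeta=\frac{1-\epsilon}{4i^2}.$$

Start from $a=1$, and subtract $\zeta$ from $a$ after each stage. The losses sum to less than $(1-\epsilon)/2$, and $\sum_ii^{18}2^{-i}<\infty$. Hence, with probability at least $e^{-Cm}$, the closed chain reaches $c_1\ge(1+\epsilon)/2$ within $Cm^3$ steps.

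If OSS has not opened a cluster by then, the next example opens one with probability at least $(1-\epsilon)/2$. By (2), almost surely $S_m\le e^{Cm}$ for all large $m$. Thus $\kappa_T\ge\alpha\log T$ for all large $T$. ∎

### A.7 Proof of the Upper Bound in Theorem 8(b)

A *reach* of a centroid is the length of the interval of examples, on one side of it, that would move it. The reaches $h$ sum to at most $1$. Let $E_t=\frac13\sum h^3$ at time $t$. If we count an opening as a move of length zero, the next move has conditional mean square $\eta^2E_t$.

**Lemma 11.** *Start OSS or the closed chain from any $m$ centroids, and let $1\le k\le m$. Then $\sum_{t<k^3}\mathbb EE_t\le2k/\eta$. With probability at least $1-e^{-\alpha k}$, both $\sum_{t<k^3}E_t$ and the number of openings in the first $k^3$ steps are at most $Ck$.*

*Proof.* Form a reference list from the initial centroids by replacing $k$ of them with the points $(2i-1)/(2k)$, $1\le i\le k$. Whenever a cluster opens at $x$, add $x$ to this list. Write the sorted list as $q_1\le q_2\le\cdots$. Its interior gaps are at most $1/k$, and its boundary gaps are at most $1/(2k)$.

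Put $W=\sum_j(c_j-q_j)^2$. Matching in sorted order minimizes the sum of squared distances. Hence $W\le k$ initially, and openings do not increase $W$. Let $\Delta$ be the change of $W$ at a move, and let $\Delta=0$ at an opening. Then $\sum\Delta\ge-k$.

An interior gap has two equal reaches $h\le(c_{j+1}-c_j)/2$. Its contribution to the conditional mean of $\Delta$ is

$$-\eta h^2\big[(c_{j+1}-c_j)-(q_{j+1}-q_j)\big]+\tfrac23\eta^2h^3 .$$

The left boundary gap has one reach $h\le c_1$ and contributes $-\eta h^2(c_1-q_1)+\frac13\eta^2h^3$. The right boundary gap is symmetric. In every case, the contribution per reach is at most

$$\eta\Big(-\frac23h^3+\frac{h^2}{2k}\Big)\le\eta\Big(-\frac13h^3+\frac h{k^2}\Big).$$

Thus $\mathbb E\Delta\le-\eta E_t+k^{-2}$, conditionally on the past. Summing proves the first claim.

Let $O$ indicate an opening. An opening is possible only if some reach equals $\epsilon$, so conditionally $\mathbb EO\le3E_t/\epsilon^3$. Also, $|\Delta|$ is at most twice the length of the move. Therefore $Z=\Delta+\frac\eta2E_t+\frac{\eta\epsilon^3}{12}O$ satisfies, conditionally,

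$$|Z|\le3,\qquad \mathbb EZ\le-\tfrac\eta4E_t+k^{-2},\qquad \mathbb EZ^2\le CE_t .$$

For a small constant $\alpha$, it follows that $\mathbb Ee^{\alpha Z}\le e^{\alpha/k^2}$. By Markov's inequality, the sum of $Z$ over $k^3$ steps is at most $2k$ with probability at least $1-e^{-\alpha k}$. Together with $\sum\Delta\ge-k$, this proves the second claim. ∎

**Lemma 12.** *The closed chain has the following properties.*

*(a) If $c(0)\le c'(0)$ coordinatewise and both chains receive the same examples, then $c(n)\le c'(n)$ and $\mathbb E\|c'(n)-c(n)\|_1\le\|c'(0)-c(0)\|_1$.*

*(b) From any initial state, $|\mathbb Ec_j(n+1)-\mathbb Ec_j(n)|\le1/(n+2)$.*

*Proof.* (a) Suppose $c\le c'$, and let an example $x$ move $c_i$ and $c'_{i'}$. The midpoints of $c'$ lie to the right of those of $c$, so $i'\le i$. If $i'=i$, the order is clearly preserved. If $i'<i$, then $c_{i'}\le x\le c'_i$, so neither move violates the order.

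The conditional drift of $\sum_jc_j$ is $\frac\eta2[(1-c_m)^2-c_1^2]$, which is nonincreasing in $c$. This gives the $\ell_1$ bound.

(b) Let $M$ be the largest of the first $n+1$ examples. Start a second chain $\tilde c$ at $Mc(0)$, and give it the other $n$ examples in order. Conditionally on $M$ and its position in the stream, these examples are i.i.d. uniform on $[0,M]$. Hence $\mathbb E\tilde c_j(n)=\frac{n+1}{n+2}\mathbb Ec_j(n)$.

Initially $\tilde c\le c$, and common examples preserve this order. The extra example $M$ also preserves it, because $c_i^+\ge\min\{c_i,M\}\ge\tilde c_i$. So $\mathbb Ec_j(n+1)\ge\mathbb Ec_j(n)-1/(n+2)$. Reflecting the interval gives the other inequality. ∎

**Lemma 13.** *Start the closed chain from any $m$ centroids. If $k_0\le k\le m$ and $n\ge k^3$, where $k_0$ is a constant, then*

$$\Pr\Big(\max_{0\le j\le m}\big(c_{j+1}(n)-c_j(n)\big)>\epsilon\Big)\le4me^{-\alpha k}.$$

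*Proof.* By the Markov property, we may take $n=k^3$. Fix $j$. For a small constant $\gamma$, put $w=\lfloor\gamma k\rfloor$ and

$$f(c)=\sum_{l=1}^w(c_{j+l}-c_{j+l-w}).$$

The function $f$ is $1$-Lipschitz in $\ell_1$, and $c_{j+1}-c_j>\epsilon$ implies $f(c)>\epsilon w$.

*Mean.* Each term of $f$ is a sum of at most $2w$ reaches. By Hölder's inequality, $f(c(t))\le w(12w^2E_t)^{1/3}$.

Put $\zeta=\epsilon/32$. By Lemma 11, one of the last $\lceil\zeta n\rceil$ times $t<n$ has $\mathbb EE_t\le2/(\eta\zeta k^2)$. Apply Jensen's inequality at that time, and Lemma 12(b) from $t$ to $n$. For small enough $\gamma$, we obtain

$$\mathbb Ef(c(n))\le w\Big(\frac{24\gamma^2}{\eta\zeta}\Big)^{1/3}+8\zeta w\le\frac{\epsilon w}2 .$$

*Concentration.* Let $\varphi_r(c)$ be the expected value of $f$ after $r$ steps from $c$. Then $Y_t=\varphi_{n-t}(c(t))$ is a martingale. Its increment is

$$\xi_t=\varphi_{n-t-1}(c(t+1))-\varphi_{n-t-1}(c(t))$$

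minus the conditional mean of $\xi_t$. The states $c(t)$ and $c(t+1)$ differ in one coordinate, so they are ordered. By Lemma 12(a), $|\xi_t|$ is at most the length of the move. The increments of $Y$ are therefore bounded by $2$, and their conditional variances are at most $E_t$.

We use Freedman's inequality. For a martingale with increments bounded by $2$, the probability that $Y_n-Y_0\ge s$ while the conditional variances sum to at most $v$ is at most $\exp(-s^2/(2v+4s))$.

Take $s=\epsilon w/2$ and $v=Ck$, and apply Lemma 11. This gives $\Pr(f(c(n))>\epsilon w)\le2e^{-\alpha k}$. A union bound over the $m+1$ gaps completes the proof. ∎

We now finish the proof of the theorem. An opening requires a gap longer than $\epsilon$. Fix $\alpha$ as in Lemma 13, and apply that lemma from the time of the $m$-th opening. For large $m$,

$$\Pr\big(m<S_m\le e^{\alpha m/2}\big)\le\sum_{m\le n\le e^{\alpha m/2}}4m\,e^{-\alpha\min\{\lfloor n^{1/3}\rfloor,\,m\}}\le4m^4e^{-\alpha\lfloor m^{1/3}\rfloor}+4me^{-\alpha m/2}.$$

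The right side is summable in $m$. So almost surely, for all large $m$, the inequality $S_m>m$ implies $S_m>e^{\alpha m/2}$.

Next apply Lemma 11 to OSS from the time of the $k$-th opening. Almost surely, for all large $k$, the next $k^3$ steps contain at most $Ck$ openings. Hence some $m\in[k,(C+1)k]$ has

$$S_m\ge\frac{k^3}{Ck+1}>m,$$

and therefore $S_m>e^{\alpha k/2}$. It follows that $\kappa_T\le(C+1)k$ whenever $T\le e^{\alpha k/2}$. Taking $k=\lceil(2/\alpha)\log T\rceil$ gives $\kappa_T\le C\log T$ for all large $T$. ∎
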